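\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem*{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand\remark{\smallskip\noindent\textit{Remark}.\hskip.5em}

\begin{document}

\begin{center}
\hrule
\vskip7.5mm
{\large\bfseries A SHORT PROOF THAT\\[2pt]
THE PATH-REVISED APPROVAL CHOICE\\[2pt]
MEETS CONDORCET'S LAST DESIDERATUM\par}
\medskip
Claude. Autonomous unpublished manuscript
\vskip7.5mm
\hrule
\end{center}

\begin{abstract}
Camps, Mora and Saumell proved that their path-revised approval choice has the following property, where all margins are computed from path scores: the margin of a chosen option over the default is at least the margin of any non-chosen option over that chosen one, and it is strictly larger whenever it is positive. Their proof goes by contradiction, splits into two cases, and is gone through again for the strict inequality. We give a direct proof that consists of two chains of inequalities. It yields both assertions at once, through a sharper bound, and it needs nothing about path scores except that paths can be concatenated. We also point out the connection with Orlovsky's theorem on transitive fuzzy relations, which is not assumed here but is recovered as a corollary.
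\end{abstract}

\vskip3mm
\rightline{Lo bueno, si breve, dos veces bueno}
\rightline{(Baltasar Graci\'an, 1647, \textit{Or\'aculo manual})}
\vskip7mm\hrule\vskip7mm

\setcounter{section}{-1}
\section{Introduction}

An assembly of 100 people has to adopt one of two proposals, $a$ and $b$, or else fall back on a default option~$0$. Each person ranks the three possibilities, and a proposal counts as approved when it is placed above~$0$. The ballots turn out to be
\begin{equation}
\label{eq:ex}
55:\ a>b>0,\qquad 30:\ b>0>a,\qquad 15:\ 0>a>b.
\end{equation}
Thus $b$ collects 85 approvals and $a$ only 55. Yet 70 people would rather have $a$ than~$b$. If $b$ is adopted, what answer can be given to them?

\citet{prac} provide one. Their method first revises each of these counts by taking into account indirect comparisons, and then selects the options with the largest revised margin over the default. In \eqref{eq:ex} it selects~$b$, whose revised margin over $0$ is~40, whereas the revised margin of $a$ over $b$ is only~25 (see \S\,\ref{ssec:examples}). So the evidence that $b$ is good outweighs the evidence that $a$ is better. The main theorem of their article guarantees that an objection in favour of a non-chosen option is never stronger than the approval of a chosen one. They name this property \emph{Condorcet's last desideratum}, after the late writings in which Condorcet put the certainty of a worthy choice before the chance of the worthiest.

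The aim of this note is a simpler proof of that theorem in its full generality, ties and incomplete ballots included. Section~1 reviews the existing arguments. Section~2 sets out the definitions and the property to be proved, and Section~3 compares the new proof with the earlier ones. The proof itself is in Appendix~A. The other properties of the method (monotonicity, upper semicontinuity and weak Pareto consistency) are separate results and are not considered here.

\section{Existing proofs and related results}

In this section $V^*_{xy}$ is the path score of $x$ against $y$, whose definition is recalled in \S\,\ref{ssec:scores}, and $D_{xy}=V^*_{xy}-V^*_{yx}$ is the corresponding margin. All the arguments start from the standard inequality
\begin{equation}
\label{eq:min}
V^*_{uw}\,\ge\,\min\,(V^*_{uv},V^*_{vw}).
\end{equation}

\subsection{The original proof}
\label{ssec:original}

In terms of margins, the theorem of \citet[\S\,A.5]{prac} asserts that
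\begin{equation}
\label{eq:cld}
D_{x0}\ge0\ \text{ and }\ D_{x0}>D_{y0}
\quad\Longrightarrow\quad D_{x0}\ge D_{yx},
\end{equation}
with a strict conclusion when $D_{x0}>0$.

Its authors negate the conclusion, rewrite the assumptions as inequalities between scores and sums of scores, and deal separately with $V^*_{x0}\ge V^*_{yx}$ and $V^*_{yx}>V^*_{x0}$. Each case reaches its own contradiction by means of \eqref{eq:min} and a second lemma derived from it. The strict assertion is obtained by going over both cases again with certain inequality signs exchanged.

\subsection{Schulze's transitivity theorem}
\label{ssec:schulze}

Markus Schulze observed in 1998 that the relation defined by $D_{xy}>0$ is transitive (see \citealt{schulze}). This settles the borderline case $D_{x0}=0$ of~\eqref{eq:cld}: there one has $D_{0y}>0$, so that $D_{yx}>0$ would force $D_{0x}>0$. It does not settle the rest, since it concerns only the signs of the margins.

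The proof of Schulze's theorem in \citet[Thm.\,4.3]{crc} also goes by contradiction in two cases. The first of our two chains, \eqref{eq:first} below, has the same pattern as a chain used there, namely two applications of \eqref{eq:min} with a comparison of opposite scores in between. We use it for a different purpose, which is to bound two scores from below by a third one.

\subsection{Orlovsky's theorem on fuzzy relations}
\label{ssec:orlovsky}

The closest earlier result belongs to the theory of fuzzy preferences, where \eqref{eq:min} is known as max-min transitivity. \citet{orlovsky} showed that if a fuzzy preference relation $R$ has this property, then so does its strict part $\max\,(R_{xy}-R_{yx},0)$. For later work on such questions, see \citet{or} and \citet{dmd}. For path scores, his theorem reads
\begin{equation}
\label{eq:orlovsky}
D_{yx}>0\ \text{ and }\ D_{xz}>0
\quad\Longrightarrow\quad D_{yz}\ge\min\,(D_{yx},D_{xz}).
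\end{equation}

\citet{prac} do not mention this result, but it offers a second route to their theorem. Taking $z=0$ disposes of the case $D_{x0}>0$, and the case $D_{x0}=0$ follows as in \S\,\ref{ssec:schulze}. The sharper bound \eqref{eq:sharp} below can be obtained in the same way, so our contribution lies in the proof and not in that bound. Of course, quoting \eqref{eq:orlovsky} would only move the work elsewhere. We make no use of it, and in \S\,\ref{ssec:consequences} we deduce it from our argument.

\section{The choice and its guarantee}

\subsection{The path scores and their margins}
\label{ssec:scores}

Let $A$ be a finite set of options, one of which is the \textbf{default}~$0$. For $x\ne y$, the \textbf{preference score} $V_{xy}$ measures the support for preferring $x$ to~$y$. These scores may be arbitrary real numbers. In particular, nothing is assumed about the form of the ballots or about the sums $V_{xy}+V_{yx}$. For convenience we put $V_{xx}=0$.

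A \textbf{path} from $x$ to $y$ is a sequence of options $\gamma=(x_0,\dots,x_m)$ with $m\ge1$, $x_0=x$ and $x_m=y$. Its score, the \textbf{path scores} and their \textbf{margins} are defined by
\begin{equation}
\label{eq:def}
V_\gamma=\min_{0\le i<m}V_{x_ix_{i+1}},\qquad
V^*_{xy}=\max_{\gamma\text{ from }x\text{ to }y}V_\gamma,\qquad
D_{xy}=V^*_{xy}-V^*_{yx}.
\end{equation}
The maximum is attained because $V_\gamma$ takes finitely many values. The margin $D_{xy}$ is interpreted as the \textbf{confidence} that $x$ is preferable to~$y$. Dividing it by the number of voters would change nothing below.

The convention about $V_{xx}$ has no effect on $V^*_{xy}$ for $x\ne y$, since removing an immediate repetition from a path cannot lower its score. Its only purpose is to make \eqref{eq:def} meaningful for $x=y$, with $D_{xx}=0$, so that coinciding options need no separate treatment.

\subsection{The path-revised approval choice}

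The method goes back to \citet[\S\,7.2]{chr}. An option $x$ is a \textbf{path-revised approval choice} when it maximizes $D_{x0}$ over the whole of~$A$. As $D_{00}=0$, the maximum is never negative. When it is positive, the choices are called \textbf{proper}. Otherwise they are the default and the options with zero margin over it. This agrees in both situations with \citet[\S\,2.3]{prac}.

\subsection{The property to be proved}
\label{ssec:property}

\paragraph{Condorcet's last desideratum \textnormal{(proof in \S\,\ref{ssec:proof})}.}
Let $x$ be a path-revised approval choice and let $y$ be an option that is not. Then $D_{yx}\le D_{x0}$, and $D_{yx}<D_{x0}$ if the choice is proper. More precisely,
\begin{equation}
\label{eq:sharp}
D_{yx}\,\le\,\max\,(0,D_{y0}).
\end{equation}
That is, a non-chosen option can beat a chosen one only if it also beats the default, and by at least as much.

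\subsection{Examples}
\label{ssec:examples}

For the vote \eqref{eq:ex} one gets the following tables, whose diagonal cells name the rows and columns:
\[
(V_{xy})=
\begin{array}{|c|c|c|}
\hline a&70&55\\ \hline 30&b&85\\ \hline 45&15&\mathbf 0\\ \hline
\end{array}\,,\qquad
(V^*_{xy})=
\begin{array}{|c|c|c|}
\hline a&70&70\\ \hline 45&b&85\\ \hline 45&45&\mathbf 0\\ \hline
\end{array}\,.
\]
Hence $D_{b0}=40$ and $D_{a0}=D_{ab}=25$. The only choice is~$b$, and \eqref{eq:sharp} holds with equality for $y=a$.

Now exchange the frequencies 30 and 15 in \eqref{eq:ex}. The tables become
\[
(V_{xy})=
\begin{array}{|c|c|c|}
\hline a&85&55\\ \hline 15&b&70\\ \hline 45&30&\mathbf 0\\ \hline
\end{array}\,,\qquad
(V^*_{xy})=
\begin{array}{|c|c|c|}
\hline a&85&70\\ \hline 45&b&70\\ \hline 45&45&\mathbf 0\\ \hline
\end{array}\,.
\]
This time $D_{a0}=D_{b0}=25$, so both proposals are chosen, while $D_{ab}=40$. Therefore the hypothesis $D_{x0}>D_{y0}$ in \eqref{eq:cld} cannot be relaxed to a non-strict inequality.

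\section{Concluding remarks}

The difficulty in \eqref{eq:cld} is that \eqref{eq:min} speaks about scores, whereas the conclusion is about differences of scores. From $V^*_{y0}\ge\min\,(V^*_{yx},V^*_{x0})$ one would like to pass to $D_{y0}\ge\min\,(D_{yx},D_{x0})$, but this means subtracting a different number from each term, namely $V^*_{0y}$, $V^*_{xy}$ and~$V^*_{0x}$. Our proof rests on one observation: \emph{when $D_{yx}>0$ and $D_{x0}\ge0$, the first of these three numbers is the smallest}. The first chain establishes this, and the second one performs the subtraction.

As a result, there is no need to ask which of $V^*_{yx}$ and $V^*_{x0}$ is larger, as in \S\,\ref{ssec:original}, or whether $D_{x0}$ vanishes, as in \S\,\ref{ssec:orlovsky}. The two contradictions, the second lemma and the second pass of the original proof all disappear, and its fourteen displayed formulas are replaced by two. The whole quantitative statement thus takes about the same effort as the proof recalled in \S\,\ref{ssec:schulze}, which deals only with signs. These comparisons refer to the two proofs by Camps, Mora and Saumell; we have not collated the printed proofs of Orlovsky's theorem.

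Finally, the two chains use each of the two hypotheses once, and three instances of \eqref{eq:min} once each. As shown in \S\,\ref{ssec:needed}, an argument that relies only on the inequalities \eqref{eq:min} among $x$, $y$ and $0$ cannot do without any of these three.

\appendix
\section{Mathematical proofs and complements}

\subsection{Condorcet's last desideratum}
\label{ssec:proof}

\begin{lemma}
Inequality \eqref{eq:min} holds for every triple $(u,v,w)$ of options.
\end{lemma}

\begin{proof}
A best path from $u$ to $v$ followed by a best path from $v$ to $w$ is a path from $u$ to $w$ with score $\min\,(V^*_{uv},V^*_{vw})$.
\end{proof}

\begin{theorem}
Let $x,y\in A$ satisfy $D_{x0}\ge0$ and $D_{x0}>D_{y0}$. Then $D_{yx}\le\max\,(0,D_{y0})$. In particular $D_{yx}\le D_{x0}$, and $D_{yx}<D_{x0}$ whenever $D_{x0}>0$.
\end{theorem}

\begin{proof}
There is nothing to prove unless $D_{yx}>0$. By using in turn this inequality, the lemma for $(x,0,y)$, the hypothesis $D_{x0}\ge0$ and the lemma for $(0,y,x)$, we get
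\begin{equation}
\label{eq:first}
V^*_{yx}>V^*_{xy}
\ge\min\,(V^*_{x0},V^*_{0y})
\ge\min\,(V^*_{0x},V^*_{0y})
\ge\min\,(V^*_{yx},V^*_{0y}).
\end{equation}
The last minimum is smaller than $V^*_{yx}$, so it equals $V^*_{0y}$. The chain then shows that $V^*_{xy}\ge V^*_{0y}$ and $V^*_{0x}\ge V^*_{0y}$.

By using in turn the other hypothesis, the lemma for $(y,x,0)$ and these two bounds, we get
\begin{equation}
\label{eq:second}
D_{x0}>D_{y0}
\ge\min\,(V^*_{yx}-V^*_{0y},\,V^*_{x0}-V^*_{0y})
\ge\min\,(D_{yx},D_{x0}).
\end{equation}
The last minimum is smaller than $D_{x0}$, so it equals $D_{yx}$. The chain then shows that $D_{y0}\ge D_{yx}$.
\end{proof}

If $x$ is a path-revised approval choice and $y$ is not, then $D_{x0}\ge D_{00}=0$ and $D_{x0}>D_{y0}$. So the theorem gives everything that was stated in \S\,\ref{ssec:property}, also when $x$ or $y$ is the default.

\subsection{The theorems of Orlovsky and Schulze}
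\label{ssec:consequences}

\begin{corollary}[\citealt{orlovsky}]
If $D_{yx}>0$ and $D_{xz}>0$, then $D_{yz}\ge\min\,(D_{yx},D_{xz})$.
\end{corollary}

\begin{proof}
Any option can play the role of $0$ in the theorem. With $z$ in that role, either $D_{yz}\ge D_{xz}$, or the theorem applies and gives $D_{yz}\ge D_{yx}$.
\end{proof}

\remark
In particular $D_{yz}>0$, which is Schulze's theorem. Since only \eqref{eq:min} has been used, the theorem and its corollary hold for any max-min transitive fuzzy relation in the place of~$V^*$.

\subsection{None of the three inequalities can be spared}
\label{ssec:needed}

Let $x,y,0$ be pairwise different, so that their orderings give six instances of~\eqref{eq:min}. Each row of the following table assigns a number to every ordered pair, to be read in the place of its path score.
\[
\begin{array}{|cc|cc|cc|c|}
\hline
yx&xy&x0&0x&y0&0y&\text{triple for which \eqref{eq:min} fails}\\ \hline
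2&0&3&2&2&2&(x,0,y)\\
3&1&1&0&1&1&(0,y,x)\\
2&0&1&0&0&0&(y,x,0)\\ \hline
\end{array}
\]
In each row the other five instances hold, and the margins are $D_{x0}=1$, $D_{y0}=0$ and $D_{yx}=2$. The hypotheses of \eqref{eq:cld} are thus satisfied and its conclusion is not. Hence none of the three instances used in \S\,\ref{ssec:proof} can be omitted, even if the remaining five are granted.

\end{document}
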